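# Optimal Dynamic Pricing in the Large-Market Block Model Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist commits to a finite sequence of public prices. A continuum of forward-looking buyers, divided into blocks, choose when to buy a good whose value grows linearly with earlier purchases. Makhdoumi, Malekian and Ozdaglar derived a linear price sequence for this model under a condition on the network. We prove that on general directed networks, when the seller chooses the number of rounds and buyers best respond exactly, no algorithm can approximate the optimal revenue within any constant factor.

More precisely, for any valuation distribution with bounded density and a fixed number of blocks, it is undecidable which of two cases holds. In the first, a linear price sequence earns, in every equilibrium, a constant fraction of the largest gain over static pricing that the in-degrees allow. In the second, no equilibrium of any price sequence gains more than a prescribed $\varepsilon$.

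Such unbounded gaps require an imbalanced network. With uniform valuations, two rounds suffice on balanced networks to earn, in every equilibrium, a fraction of the total surplus that is inverse polylogarithmic in the largest in-degree. On symmetric networks the loss is logarithmic, and this order is tight.

## 1 Introduction

When a product improves with use, each customer would like others to buy first. A seller can counter this by announcing that the price will rise. How it should rise depends on who benefits from whose purchases, and the basic problem is to pass from this network to a good price sequence.

Makhdoumi, Malekian and Ozdaglar (2017), henceforth MMO, study the problem in a large market made of finitely many blocks. They obtain a linear price sequence that depends on the network matrix $E$ only through $\mathbf 1^\top E^{-1}\mathbf 1$. Their Assumption 1 requires
$$(EA)^{-1}\mathbf 1\le(\mathbf 1^\top E^{-1}\mathbf 1)\mathbf 1,$$
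where $A$ is the diagonal matrix of block sizes. The two sides have the same size-weighted average, so they must be equal. The assumption therefore forces all blocks to have the same in-degree. This leaves open whether some formula or algorithm gives the optimum on other networks.

We show that none does in general. Let $V^\circ$ be the static monopoly revenue. If all in-degrees are at most $d$, the optimal revenue lies between $V^\circ$ and $V^\circ+d$. Our main result, Theorem 1, holds for every valuation distribution with bounded density. It gives constants $m$ and $c>0$ such that, for all rational $d>0$ and $0<\varepsilon<cd$, no algorithm can distinguish the following two kinds of $m$-block markets:

- Some linear price sequence earns at least $V^\circ+cd$ in every equilibrium.
- Every equilibrium of every price sequence earns at most $V^\circ+\varepsilon$.

The result does not depend on equilibrium selection, and it persists when network effects are weak. It also implies that no computable function bounds the number of rounds that a seller needs.

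The proof rests on reading an equilibrium backward from the deadline. In that direction, the cumulative purchases of a block that is never exhausted form a running maximum of a linear function of the price and the purchases of other blocks. Systems of running maxima can simulate a counter machine. There are two main difficulties. First, the seller chooses the step sizes and the range of prices, so she might corrupt the simulation. We design a memory that no choice of steps can push into a false halting state. Second, halting leaves an arbitrarily small trace, which must be turned into a revenue gain of fixed size. We do this with an amplifier that stays exactly at rest when the machine does not halt.

We then identify two settings, with uniform valuations, in which guarantees are possible. On balanced networks, a free round followed by a single price approximates the total surplus in every equilibrium (Theorem 2). With block-specific prices, the optimal revenue is computable on every network (Proposition 4).

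All results concern exact, deterministic equilibria of the continuum game. The hard markets use exactly chosen weights and small, influential blocks. We make no claim about generic networks, approximate equilibria or a fixed finite number of buyers.

### 1.1 Related Literature

The paper draws on work on pricing with network effects and on work on reflected dynamical systems.

#### 1.1.1 Network Externalities and Strategic Buyers

Besides MMO, the closest work is AhmadiPourAnari et al. (2013). They study a continuum of strategic buyers with externalities from past purchases and analyze existence and uniqueness of equilibria. They give approximation schemes for two cases: a single type, and a linear setting in which types differ by a scalar sensitivity. Theorem 1 rules out a scheme for the exact-equilibrium optimum with general linear externalities, whatever its running time.

Other network pricing problems are known to be NP-hard; see Hartline et al. (2008), Candogan et al. (2012) and Eden et al. (2017). Those results limit efficient algorithms only.

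The sequences in Theorem 2 resemble the influence-and-exploit policies of Hartline et al. (2008) and Mirrokni et al. (2012). There the seller selects who receives the free good. Here any buyer may take it.

#### 1.1.2 Reflected Systems and Undecidability

Our backward equations form a discrete Skorokhod problem. Gamarnik and Katz (2010) prove that stability of the continuous Skorokhod problem from a given state is undecidable. They too simulate a counter machine, using a cyclic clock and pairs of coupled coordinates. Their input path is fixed, whereas we need a revenue gap that survives every choice by the seller.

The three-cycles used below come from the spiralling example of Bernard and El Kharroubi (1991). Simulation of machines by piecewise linear maps is standard (Koiran et al., 1994). Our memory combines the master–slave latch of digital design with interval arithmetic.

### 1.2 Notation

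We write $z^+=\max\{z,0\}$ and denote unit vectors by $e_j$. Inequalities and maxima of vectors are coordinatewise. A *signal* is a sequence $Z(0),\dots,Z(T)$ with $Z(0)=0$. Its increments and running maximum are
$$\Delta Z(t)=Z(t)-Z(t-1),\qquad \mathsf M[Z](t)=\max_{0\le r\le t}Z(r).$$

### 1.3 Outline

Sections 2 and 3 give the model and its elementary properties. Section 4 shows how an equilibrium carries out a computation, and Section 5 proves the main theorem. Sections 6 and 7 treat balanced networks and price discrimination. Section 8 concludes. The Appendix contains the proofs not given in the text.

## 2 Model Description

A unit mass of buyers is divided into $m$ blocks of sizes $\alpha_h>0$. In each block, valuations have distribution function $F$, supported on $[0,1]$ and $\Lambda$-Lipschitz.

A *market* is a pair $(\alpha,E)$, where $E$ is a nonnegative $m\times m$ matrix. Put $A=\operatorname{diag}(\alpha)$ and $W=EA$. We say that block $h$ *puts weight* $W_{hk}$ on block $k$. The *in-degree* of $h$ is $(E\alpha)_h=\sum_kW_{hk}$, and its *out-degree* is $(E^\top\alpha)_h$.

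The seller chooses $T\ge0$ and commits to real prices $(p_T,\dots,p_0)$. As in MMO, rounds are numbered backward. Here round $T$ is the first and round $0$ is the last. The phrase "over time" always refers to decreasing $t$.

Let $y_h(t)\ge0$ be the fraction of block $h$ that buys in round $t$, and set
$$x_h(t)=\sum_{r>t}y_h(r),\qquad q_h=\sum_t y_h(t)\le 1 .$$
A buyer in block $h$ with valuation $v$ gets zero if she never buys. If she buys in round $t$, she gets $v+u_h(t)$, where
$$u_h(t)=(Wx(t))_h-p_t .$$
Let $u_h^*=\max_tu_h(t)$. The schedule $y$ is an *equilibrium* if, for every $h$ and $t$,
$$y_h(t)>0\ \Longrightarrow\ u_h(t)=u_h^*,\qquad\text{and}\qquad q_h=1-F(-u_h^*). \tag{2.1}$$

If all blocks buy in all rounds, (2.1) gives $EAy(t)=(p_{t-1}-p_t)\mathbf 1$ for $t\ge1$. This is the limiting indifference condition of MMO. Condition (2.1) also allows a block to skip a round.

The revenue is $\sum_tp_t\,\alpha^\top y(t)$. We write $\mathrm{OPT}$ for its supremum over horizons, prices and equilibria. Let $p^\circ$ maximize $p(1-F(p))$, and put $q^\circ=1-F(p^\circ)$ and $V^\circ=p^\circ q^\circ>0$.

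## 3 Preliminary Characterizations

We begin with three elementary facts. The last is the continuum form of an observation of MMO.

**Proposition 1.**

(a) *Every price sequence has a nonempty compact set of equilibria.*

(b) *If in-degrees are at most $d$, then in equilibrium each block pays at most $V^\circ+d$ per unit of its mass. Hence $V^\circ\le\mathrm{OPT}\le V^\circ+d$.*

(c) *Every equilibrium revenue is also an equilibrium revenue of a price sequence that is non-decreasing over time.*

Through Section 5 we take prices to be non-decreasing over time and write $q=1-F(p_T)$. Since $u_h(T)=-p_T$, every block has $q_h\ge q$.

The next lemma describes a block whose only reason to wait is its own adoption.

**Lemma 1.** *Suppose that, in an equilibrium,*
$$u_h(t)=-p_T+\kappa\,(\tau x_h(t)-c_t),$$
*where $\kappa,\tau>0$, $c_T=0$, and $c_t$ is non-decreasing over time. Then $\tau x_h(t)=\min\{c_t,\tau q\}$ for every $t$.*

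## 4 Buyers' Equilibrium as a Computation

Our markets contain an *anchor* block $0$, whose only weight is $W_{00}=R>0$, and a set of *inner* blocks. The only weights of an inner block $h$ are
$$W_{h0}=R-\delta,\qquad W_{hk}=\delta B_{hk}\quad(k\text{ inner}),$$
where $0<\delta\le R$ and $B\ge0$. Weights between inner blocks will be given in terms of $B$.

By Lemma 1, $Rx_0(t)=\min\{p_t-p_T,Rq\}$. Thus every inner block has
$$u_h(t)=-p_T+\delta\big((Bx(t))_h-\pi_t\big),\qquad \pi_t=x_0(t)+\frac{(p_t-p_T-Rq)^+}{\delta}. \tag{4.1}$$
The *effective price* $\pi_t$ starts at $\pi_T=0$ and is non-decreasing over time. It equals $(p_t-p_T)/R$ whenever $p_t-p_T\le Rq$.

Two inner blocks, numbered $1$ and $2$, are *timers*. Their only entries in $B$ are $B_{11}=\tau_1=1/10$ and $B_{22}=\tau_2=1/20$. Lemma 1 gives
$$\tau_jx_j(t)=\min\{\pi_t,\tau_jq\}. \tag{4.2}$$

Some other inner blocks are grouped into disjoint *nodes* of one or two blocks. Every inner block puts equal weights on the members of a node. A member of a node puts weight $1$ on each block of its own node. Its remaining entries in $B$ are on timers and other nodes.

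Call a round *closing* if its effective price is less than $q$ and no member of a node buys after it. Given a closing round, we renumber so that it is round $0$ and ignore later rounds. Define the signals
$$P(t)=\pi_0-\pi_t,\qquad I_j(t)=\tau_j\big(x_j(0)-x_j(t)\big),\qquad Y_\nu(t)=\sum_{h\in\nu}\big(x_h(0)-x_h(t)\big),$$
where $\nu$ is a node. By (4.2),
$$I_j=(P-\eta_j)^+,\qquad \eta_j=(\pi_0-\tau_jq)^+ . \tag{4.3}$$
For $h\in\nu$, let $X_h(t)=\sum_{k\notin\nu}B_{hk}(x_k(0)-x_k(t))$. By choosing the weights of $h$, we can make $X_h$ any nonnegative combination of $I_1$, $I_2$ and the signals of other nodes.

**Lemma 2.** *In an equilibrium with a closing round, every node satisfies*
$$0\le\Delta Y_\nu\le\Delta P,\qquad Y_\nu=\mathsf M\Big[P-\min_{h\in\nu}X_h\Big].$$

To use this relation we introduce a small programming language. An *expression* is a function built by maxima and minima from finitely many rational linear forms without constant terms. Sums and rational multiples of expressions can again be written as expressions.

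**Definition 1.** An *input* consists of a signal $P$ that is non-decreasing in $t$ and two signals $I_j=(P-\eta_j)^+$ with $\eta_1,\eta_2\ge0$. The *regular input* of order $n$ and step $\eta>0$ has
$$T=2n+1,\qquad P(t)=t\eta,\qquad \eta_1=\eta,\qquad\eta_2=(n+1)\eta .$$

A *program* is a finite system of equations $Z_i=\mathsf M[\Phi_i]$ whose variables are divided into ordered layers. Each $\Phi_i$ is an expression in $P,I_1,I_2$ and the variables of its own and earlier layers, all evaluated at the same round. In each linear form of $\Phi_i$, the positive coefficients on variables of its own layer sum to at most $1/2$. A *solution* is a family of signals satisfying the equations.

Although all network weights are nonnegative, a market can run any program.

**Proposition 2.** *Given a program with a distinguished variable $O$, one can construct nodes with rational weights, an output node among them, and an integer $N\ge1$, with the following property. In every equilibrium with a closing round, the program has a solution on the input (4.3) such that the signal of the output node is $P-O/N$.*

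*The number of blocks and $N$ depend only on the shape of the program and on a bound for its coefficients.*

A *counter machine* has finitely many states and nonnegative integer counters. Each non-halting state has an instruction of one of two kinds:

- Increment a counter and move to a given state.
- If a given counter is positive, decrement it and move to one state; otherwise move to another.

We fix a machine $\mathcal M$, with one halting state distinct from its start state, for which the following question is undecidable (Minsky, 1967): given $w\in\mathbb N$, does $\mathcal M$ halt when its first counter starts at $w$ and the others at $0$?

**Proposition 3.** *From $w$ one can compute a program $\Pi_w$ with a variable $O$ such that:*

(a) *If $\mathcal M$ does not halt on $w$, then $O\equiv0$ in every solution on every input.*

(b) *If $\mathcal M$ halts on $w$, then for all sufficiently large $n$ and all $\eta>0$, every solution on the regular input of order $n$ and step $\eta$ has $O(T)\ge n\eta/2$.*

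*The programs $\Pi_w$ have the same shape and uniformly bounded coefficients.*

## 5 Optimal Price Sequence

We now turn the output of the program into revenue.

**Theorem 1.** *Let $F$ be a Lipschitz distribution on $[0,1]$. There are an integer $m$, a constant $c>0$ and an algorithm with the following property. Given $w\in\mathbb N$ and rationals $d,\varepsilon>0$, the algorithm outputs a rational market with $m$ blocks and in-degrees at most $d$ such that:*

(a) *If $\mathcal M$ halts on $w$, then for every sufficiently large odd $T$, some linearly increasing price sequence $(p_T,\dots,p_0)$ earns at least $V^\circ+cd$ in every equilibrium.*

(b) *If $\mathcal M$ does not halt on $w$, then every equilibrium of every price sequence earns at most $V^\circ+\varepsilon$.*

**Proof.** Take the anchor with $R=d/2$, the timers, and the nodes that Proposition 2 gives for $\Pi_w$. Fix a rational $\gamma$ with $0<\gamma\le q^\circ/(80N)$. Neither $N$ nor $\gamma$ depends on $w$, $d$ or $\varepsilon$. Add three blocks.

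- The *alarm* $\ell$ is inner, with $B_{\ell\ell}=1$ and $B_{\ell1}=\tau_1$.
- The *gate* $g$ is inner. It puts weight $\gamma$ on itself, $1$ on the output node and $L$ on the alarm.
- The *crowd* $*$ is not inner. Its only weight is $W_{*g}=R/5$.

Choose an integer $D\ge2$ such that every row sum of $B$, omitting the entry $L$, is at most $D/2$. Set $L=5D$, and choose a rational $\delta>0$ with
$$6D\delta\le\min\{R,1/(2\Lambda)\}.$$
All in-degrees are then at most $2R=d$.

The blocks other than the crowd share a total mass of $\min\{1/2,\varepsilon/d\}$ equally, and the crowd has the rest. Put $E=WA^{-1}$. The number of blocks is a constant $m$.

We record three facts about any equilibrium. First, Lemma 1 and (4.2) give
$$x_\ell(t)=\min\{(\pi_t-q/10)^+,\,q\}. \tag{5.1}$$

Second, let $\bar q$ be the largest $q_h$ among inner blocks. By (4.1), each inner block has $u_h^*\le-p_T+6D\delta\bar q$. Hence $\bar q\le q+6D\delta\Lambda\bar q\le q+\bar q/2$, and
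$$q_h\le2q\quad\text{for every inner block } h. \tag{5.2}$$

Third, suppose there is a closing round, numbered $0$. Put $S=P-I_1=\min\{P,\eta_1\}$. Then (5.1) gives $x_\ell(0)-x_\ell(t)=S(t)$. Together with Proposition 2, this yields
$$\frac{u_g(t)-u_g(0)}{\delta}=\frac{O(t)}N-LS(t)-\gamma\big(x_g(0)-x_g(t)\big). \tag{5.3}$$

*Part (a).* Let $T=2n+1$, $\eta=q^\circ/(20n)$ and
$$p_t=p^\circ+(T-t)R\eta .$$
Consider any equilibrium. We have $q=q^\circ$, $\pi_t=(T-t)\eta$ and $\pi_0=q/10+\eta<q$. Thus round $0$ is closing, and (4.3) is the regular input of order $n$.

For large $n$, Proposition 3 gives $O(T)\ge q/40$. The right side of (5.3) at $t=T$ is then at least $q/(80N)-L\eta$, which is positive for large $n$. So the gate does not buy in round $0$, and $x_g(0)=q_g\ge q$.

The crowd's payoff is
$$u_*(t)=-p^\circ+R\big(x_g(t)/5-\pi_t\big).$$
At $t=0$ the bracket is at least $q/5-q/10-\eta\ge q/20$. Hence $x_g(t)\ge q/4$ in every round in which the crowd buys.

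Whenever the gate buys in a round $r\ge1$, comparison with round $r-1$ gives $\gamma y_g(r)\le\pi_{r-1}-\pi_r$. Summing over $r>t$ gives $\gamma x_g(t)\le\pi_t$. The crowd therefore pays a price of at least $p^\circ+R\gamma q/4$.

Every block has $q_h\ge q$, all prices are at least $p^\circ$, and the crowd has mass at least $1/2$. The revenue is thus at least
$$p^\circ q+\frac q2\cdot\frac{R\gamma q}4=V^\circ+cd,\qquad c=\frac{\gamma (q^\circ)^2}{16}.$$

*Part (b).* By Proposition 1(c), it suffices to consider an equilibrium of a non-decreasing sequence. If $q=0$, then (5.2) shows that the gate never buys, so the crowd never buys. Assume now that $q>0$. We claim that
$$x_g(t)=0\quad\text{whenever }\pi_t\le q/2. \tag{5.4}$$

*Case 1: some round $r$ has $q\le\pi_r\le Dq$.* By (5.1),
$$(Bx(r))_g-\pi_r\ge0.9Lq-Dq=3.5Dq .$$
In a round with $\pi_t\le q/2$, (5.1) and (5.2) give
$$(Bx(t))_g-\pi_t\le0.4Lq+Dq=3Dq .$$
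So the gate buys in no round with $\pi_t\le q/2$. These rounds precede all others, and (5.4) follows.

*Case 2: there is no such round.* Consider the last round with effective price below $q$. All later rounds have $\pi_t>Dq$. By (5.2), every member of a node strictly prefers round $T$ to each of them. The round under consideration is therefore closing, and we number it $0$.

By Proposition 3, $O\equiv0$. If the gate bought in a round $t\ge1$, then $x_g(0)>x_g(t)$, and (5.3) would give $u_g(t)<u_g(0)$. This contradicts (2.1), so (5.4) holds.

We now examine the crowd. In a round with $\pi_t>q/2$, the price exceeds $p_T$ by more than $Rq/2$. By (5.2), the crowd's network benefit is at most $2Rq/5$. In all other rounds its benefit is zero, by (5.4). So $u_*^*=-p_T$, and the crowd buys only at price $p_T$. It pays $p_Tq\le V^\circ$ per unit of mass.

Whether or not $q=0$, the other blocks have mass at most $\varepsilon/d$ and pay at most $V^\circ+d$ per unit of mass. Total revenue is at most $V^\circ+\varepsilon$. ∎

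**Corollary 1.** *Let valuations be uniform, take $m$ and $c$ from Theorem 1, and fix a rational $d>0$. On rational markets with $m$ blocks and in-degrees at most $d$:*

(a) *No algorithm computes $\mathrm{OPT}$ within $cd/3$, or approximates $\mathrm{OPT}-1/4$ within any constant factor.*

(b) *No algorithm outputs a rational price sequence that has an equilibrium with revenue at least $\mathrm{OPT}-cd/2$.*

(c) *No computable function of the market bounds the number of rounds needed to earn $\mathrm{OPT}-cd/2$.*

*If $d$ is unrestricted, no algorithm approximates $\mathrm{OPT}$ itself within any constant factor.*

The theorem and its corollary have two further implications.

- The difficulty remains even if the seller uses only linear price sequences, since the profitable sequences in Theorem 1(a) are linear.
- With uniform valuations, the static price $1/2$ is within a factor $1+4d$ of the optimum. For large $d$, no algorithm improves this worst-case ratio by more than a constant factor.

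## 6 Balanced Networks

Following MMO, call a network *balanced* if each block's in-degree equals its out-degree. Symmetric networks are balanced.

Let $\Omega=\alpha^\top E\alpha$ be the average in-degree. The total surplus is at most $1+\Omega$ under any schedule. The same bound therefore applies to the revenue of any mechanism with voluntary participation.

Let $V_2$ be the supremum, over public price sequences with at most two rounds, of the revenue in the seller's *worst* equilibrium.

**Theorem 2.** *Let valuations be uniform and in-degrees at most $2^J$, where $J\ge1$ is an integer. If the network is balanced and has $m$ blocks, then*
$$V_2\ge\frac{1+\Omega}{\min\{2(J+2)^2,\ 8m^3\}}.$$
*If it is symmetric, then also*
$$V_2\ge\frac{1+\Omega}{4(J+3)} .$$

The bounds in terms of $J$ need only the static price $1/2$ and the sequences $(0,2^j)$ for $0\le j<J$. The bound in terms of $m$ shows that, with a fixed number of blocks, $1+\Omega$ approximates $\mathrm{OPT}$ within a constant factor on balanced networks. By Corollary 1, no computable quantity does so on all networks.

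## 7 Price Discrimination

Suppose the seller may announce a separate price sequence for each block. Equilibrium is defined by (2.1), with $p_{h,t}$ in place of $p_t$. Let $\mathrm{OPT}_{\mathrm{disc}}$ be the supremum of equilibrium revenue.

**Proposition 4.** *Let valuations be uniform.*

(a) *In a market with $m$ blocks and in-degrees at most $d$, some block-specific prices with $n$ rounds have an equilibrium earning at least $\mathrm{OPT}_{\mathrm{disc}}-dm/n$. For rational markets, $\mathrm{OPT}_{\mathrm{disc}}$ is computable to any accuracy.*

(b) *For each $J\ge2$ there is a symmetric market with largest in-degree $2^J$ in which $\Omega=J+1$ and $\mathrm{OPT}_{\mathrm{disc}}\ge(J+1)/4$, but $\mathrm{OPT}\le3$.*

Part (a) shows that Theorem 1 depends on all blocks facing the same price. Part (b) shows that the logarithmic loss in Theorem 2 is unavoidable on symmetric networks, however many public prices are used.

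## 8 Conclusion

In the large-market block model with public prices and an unrestricted horizon, the seller's problem has no general algorithmic solution, even an approximate one. The obstruction appears with a fixed number of blocks and under any equilibrium selection. With uniform valuations, balance restores approximation guarantees, and price discrimination restores computability.

We have not tried to minimize the number of blocks. It also remains open whether $\mathrm{OPT}$ is computable to arbitrary accuracy on symmetric networks, and whether the squared logarithm in Theorem 2 is necessary.

## Appendix

### Proof of Proposition 1

**Part (a).** Given $y$, let block $h$ respond with any nonnegative vector of total mass $1-F(-u_h^*)$ supported on the maximizers of $u_h$. This correspondence has nonempty convex values and a closed graph on a product of simplices. Its fixed points are the equilibria. They exist by Kakutani's theorem and form a compact set.

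**Part (b).** A purchaser in block $h$ pays $(Wx(t))_h-u_h^*\le d-u_h^*$. Also $-u_h^*q_h=-u_h^*(1-F(-u_h^*))\le V^\circ$. This gives the upper bound. The single price $p^\circ$ earns $V^\circ$.

**Part (c).** Network benefits do not decrease over time. A round that is followed at some point by a strictly lower price is therefore optimal for no block. Deleting all such rounds preserves (2.1) and the revenue. ∎

### Proof of Lemma 1

Let $t\ge1$. If block $h$ buys in round $t$, then $u_h(t-1)\le u_h(t)$ by (2.1). If it does not, the same inequality follows from $c_{t-1}\ge c_t$. So $u_h$ is non-increasing over time. It follows that $u_h^*=-p_T$, $q_h=q$ and $\tau x_h(t)\le\min\{c_t,\tau q\}$.

If $x_h(t)=q$, we are done. If $x_h(t)<q$, the block buys in some round $r\le t$. Then $u_h(t)\ge u_h(r)=u_h^*$, so $\tau x_h(t)=c_t$. ∎

### Proof of Lemma 2

For $t\ge1$ we have $\Delta Y_\nu(t)=\sum_{h\in\nu}y_h(t)$. If some $h\in\nu$ buys in round $t$, then $u_h(t)\ge u_h(t-1)$ gives
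$$\Delta Y_\nu(t)\le(By(t))_h\le\Delta P(t).$$
Otherwise $\Delta Y_\nu(t)=0$. This proves the first claim.

Consequently, each $h\in\nu$ has $x_h(0)\le Y_\nu(T)\le\pi_0<q\le q_h$. Since $h$ does not buy after round $0$, it buys in round $0$. Hence
$$0\le\frac{u_h(0)-u_h(t)}\delta=Y_\nu(t)+X_h(t)-P(t),$$
with equality if $y_h(t)>0$. Thus $Y_\nu(t)\ge P(t)-\min_{h\in\nu}X_h(t)$, with equality whenever $\Delta Y_\nu(t)>0$. Induction on $t$ gives the running maximum formula. ∎

### Proof of Proposition 2

Call a signal *available* if it is $I_1$, $I_2$ or the signal of a node already created. Every available signal $X$ satisfies $0\le\Delta X\le\Delta P$. By Lemma 2, this holds however the weights of the nodes are eventually chosen.

First create a one-block node with signal $Y_i$ for each variable $Z_i$, and postpone the choice of its weights. Also create a node with no weights outside itself. Its signal is $P$.

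Let $X$ and $X'$ be nonnegative combinations of available signals, each with coefficient sum at most one. Then $P-\min\{X,X'\}$ is non-decreasing in $t$, so it equals its running maximum. By Lemma 2, a new node makes it available. Repeating this operation makes each of the following available:
$$P-X,\qquad X,\qquad\min\{X,X'\},\qquad\max\{X,X'\}=P-\min\{P-X,P-X'\}.$$

Give $P,I_1,I_2$ scale $1$, and choose positive integer scales $N_1,N_2,\dots$ for the layers in order. Take $N_l$ large enough that the following holds in every linear form of layer $l$: the positive coefficients on inputs and earlier variables, multiplied by their scales, sum to at most $N_l/2$. For a variable of layer $l$, define $Z_i=N_lY_i$.

Each linear form of $\Phi_i/N_l$ now reads $\sum_jc_jX_j$, where the $X_j$ are available and $\sum_jc_j^+\le1$. We have
$$P-\sum_jc_jX_j=\Big(1-\sum_jc_j^+\Big)P+\sum_jc_j^+(P-X_j)+\sum_j(-c_j)^+X_j .$$
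So $P-\Phi_i/N_l$ is built by maxima and minima from nonnegative combinations of signals that can be made available. For a large integer $Q$, the operations above create a new node with signal $(P-\Phi_i/N_l)/Q$.

Let the node of $Y_i$ put weight $Q$ on this new node. Lemma 2 gives $Y_i=\mathsf M[\Phi_i/N_l]$, that is, $Z_i=\mathsf M[\Phi_i]$.

Finally, let $N$ be the scale of $O$, and create the output node with signal $P-O/N$. The scales can be chosen from the shape and a bound on the coefficients. If we create nodes even for terms whose coefficient is zero, their number depends only on the shape. ∎

### Proof of Proposition 3

We describe three components, assemble the program, and then prove the two claims. Throughout, $S=P-I_1=\min\{P,\eta_1\}$.

**Rings.** Let $\beta\in\{2,3\}$. Let the *drive* $I$ be a non-decreasing signal and the *seed* $\sigma$ a nonnegative signal. The $\beta$-ring is the system
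$$K_j=\mathsf M\big[I-\beta K_{j+1}-\mathbf 1\{j=2\}\sigma\big],\qquad j=1,2,3,$$
with indices modulo $3$. Its *slacks* are
$$s_j=K_j+\beta K_{j+1}+\mathbf 1\{j=2\}\sigma-I .$$
The equations are equivalent to $s_j\ge0$, $\Delta K_j\ge0$ and $s_j\,\Delta K_j=0$.

Given the values at $t-1$, each $K_j(t)$ is a continuous non-increasing function of $K_{j+1}(t)$. A composition of three such functions is non-increasing and has exactly one fixed point. So the ring has a unique solution. By uniqueness, the following descriptions can be checked by substitution.

- **(R1)** If $\sigma\equiv0$, then $K_j=I/(1+\beta)$ and all slacks vanish.
- **(R2)** Suppose $I(t)=(t-t_0)^+$ and $\sigma(t)=1$ for $t\ge t_0$. Then $K(t)=0$ for $t\le t_0$, and $s(t_0)=e_2$. Suppose further that $s(t)=ke_{j+1}$ for some $t\ge t_0$ and positive integer $k$. For the next $k$ steps only $K_j$ grows, by one per step, and $s(t+k)=(\beta-1)ke_{j+2}$.

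Indeed, in each step of (R2), $s_j$ stays at zero, $s_{j+1}$ falls by one, and $s_{j+2}$ rises by $\beta-1$.

**Latches.** Let the *clock* be the $2$-ring with drive $I_1$ and seed $S$, with variables $K_j$ and slacks $s_j$. Put
$$C_a=K_2-s_2-s_3,\qquad C_b=K_1-s_1-s_2,\qquad \bar C_i=\mathsf M[C_i]\quad(i\in\{a,b\}).$$
The latch of type $i$, with argument $X$ and load $U$, has output
$$\mathcal L_i(X;U)=\mathsf M[C_i+X-U]-\bar C_i+U .$$
We apply it coordinatewise to vectors and omit $U$ when it is zero. Each coordinate adds one variable to the program, namely the running maximum. The output $z$ is a linear form in the variables and inputs. It satisfies
$$z(t)=\max\Big\{z(t-1)+\Delta U(t)-\Delta\bar C_i(t),\ \ X(t)-\big(\bar C_i(t)-C_i(t)\big)\Big\}. \tag{A.1}$$

At each $t\ge1$, the numbers $\Delta\bar C_i(t)$ and $\bar C_i(t)-C_i(t)$ are nonnegative, and at least one is zero. They are the same for all coordinates. This gives the first property of a latch.

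- **(L1)** On every input and at every $t\ge1$, at least one of the vector inequalities $z(t)\ge z(t-1)+\Delta U(t)$ and $z(t)\ge X(t)$ holds.

Now take a regular input with step $1$. By (R2), for $t\ge1$ the clock's slack vector is $e_2$, $e_3$ or $e_1$ according as $t\equiv1$, $2$ or $0\pmod 3$. Moreover, $K_1$ rises exactly when $t\equiv2$, and $K_2$ rises exactly when $t\equiv0$. Hence $\bar C_a=K_2$ and $\bar C_b=K_1$.

Say that type $a$ *samples* when $t\equiv0$ and type $b$ samples when $t\equiv2$. The pair $(\Delta\bar C_i,\bar C_i-C_i)$ equals $(1,0)$ at sampling times and $(0,1)$ at all other $t\ge1$. So (A.1) gives the second property.

- **(L2)** On a regular input with step $1$, suppose $\|z(t-1)+\Delta U(t)-X(t)\|_\infty\le1$. Then the right side of (A.1) equals $X(t)$ at a sampling time and $z(t-1)+\Delta U(t)$ otherwise.

**One step of the machine.** Encode a configuration of $\mathcal M$ by the indicator vector of its state followed by its counters. Define a map $G$ on the space containing these vectors. Starting from $z$, it adds the following changes, one for each non-halting state $i$, all computed from $z$. Here $j$ is the coordinate of the counter used in state $i$.

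- For an increment, move the amount $z_i$ from coordinate $i$ to the successor state, and add $z_i$ to coordinate $j$.
- For a test, let $\mu=\min\{z_i,z_j\}$. Remove $z_i$ from coordinate $i$ and $\mu$ from coordinate $j$. Add $\mu$ to the successor for a positive counter, and $z_i-\mu$ to the other successor.

The coordinates of $G$ are expressions, so $G$ is positively homogeneous. It maps each configuration to the next one and fixes halting configurations. Choose an integer $\Gamma$ with $\|G(z)-G(z')\|_\infty\le\Gamma\|z-z'\|_1$ for all $z,z'$.

Write $\hat z=(z,-z)$. For a vector $a=(a^{(1)},a^{(2)})$ of twice the dimension of $z$, define
$$f(a)=\lambda\Big(\widehat{G(a^{(1)})}+\Gamma(\mathbf 1^\top a)\mathbf 1\Big).$$
Take the rational $\lambda\in(0,1)$ so small that the absolute coefficients in every linear form of $f$ sum to at most $1/2$. Then $f$ is $\frac12$-Lipschitz in the maximum norm.

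If $a\ge\hat z$, then $\mathbf 1^\top a=\|a-\hat z\|_1\ge\|a^{(1)}-z\|_1$. Therefore
$$f(\hat z)=\lambda\widehat{G(z)},\qquad\text{and}\qquad a\ge\hat z\ \Longrightarrow\ f(a)\ge\lambda\widehat{G(z)}. \tag{A.2}$$

**The program.** Let $z^0$ be the initial configuration on $w$, divided by $2w+2$, so that $\|z^0\|_\infty\le1/2$. The layers of $\Pi_w$ are as follows.

1. The clock.
2. The signals $\bar C_a$ and $\bar C_b$.
3. The memory: $a=\mathcal L_a(f(b);S\hat z^0)$ and $b=\mathcal L_b(a/2)$.
4. The halting signal $H=\mathsf M[-a^{(2)}_{\mathrm{halt}}]$, where "halt" is the coordinate of the halting state.
5. Two scalar latches: $a'=\mathcal L_a(H-4b')$ and $b'=\mathcal L_b(a'/2)$.
6. The signal $S'=\mathsf M[\min\{S,8|a'|\}]$.
7. The $3$-ring with drive $I_2$ and seed $S'$, whose slacks we call $s'_j$.
8. The output $O=\mathsf M[s_1'+s_2'+s_3']$.

The only positive coefficients within a layer come from $f$, $a/2$ and $a'/2$. So the condition in Definition 1 holds. The number $w$ enters only through the bounded vector $z^0$.

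The program has a unique solution on every input. We have shown this for the rings. At each $t$, equation (A.1) for layer 3 is a fixed-point equation for a contraction of $(a(t),b(t))$. In layer 5, it makes $a'(t)$ a fixed point of a continuous non-increasing function. The remaining layers are explicit.

**Part (a).** Fix any input, and let
$$\mathcal U=\{a:\ a\ge\theta\hat z\text{ for some }\theta\ge0\text{ and some configuration }z\text{ in the run of }\mathcal M\text{ on }w\}.$$
Let $\rho(a)$ be the distance from $a$ to $\mathcal U$ in the maximum norm. The set $\mathcal U$ is an upward closed cone, and $f(\mathcal U)\subseteq\mathcal U$ by (A.2). Hence $\rho$ is non-increasing in each coordinate, and
$$\rho(a/2)=\rho(a)/2,\qquad\rho(f(b))\le\rho(b)/2 .$$

We prove by induction that $\rho(a(t))=\rho(b(t))=0$. Both vectors vanish at $t=0$. For $t\ge1$, put $\tilde a=a(t-1)+\Delta S(t)\hat z^0$. We first show that $\rho(\tilde a)=0$.

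If $\Delta S(t)=0$, this is the induction hypothesis. Otherwise $P(t-1)<\eta_1$, so $I_1=0$ up to $t-1$. On this range $K=0$, $C_a=-S$ and $\bar C_a=0$. Since running maxima of signals are nonnegative, the definition of the latch gives $a(t-1)\ge S(t-1)\hat z^0$. Thus $\tilde a\ge S(t)\hat z^0$, and $\tilde a\in\mathcal U$.

By (L1), either $a(t)\ge\tilde a$ or $a(t)\ge f(b(t))$. In both cases $\rho(a(t))\le\rho(b(t))/2$. Likewise, either $b(t)\ge b(t-1)$ or $b(t)\ge a(t)/2$, so $\rho(b(t))\le\rho(a(t))/2$. Both distances are therefore zero, which completes the induction.

If $\mathcal M$ does not halt on $w$, every point in the closure of $\mathcal U$ has $a^{(2)}_{\mathrm{halt}}\ge0$. Hence $H\equiv0$. Then $a'=b'=0$ satisfies (A.1) and is the solution of layer 5. So $S'\equiv0$, and (R1) gives $O\equiv0$.

**Part (b).** By homogeneity, take $\eta=1$. Layers 1–6 do not involve $I_2$. Their solution does not depend on $n$, and we regard it as defined for all $t\ge0$.

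Consider the sequences $a,b$ generated by the sample-and-hold rule in (L2). They have $a(1)=\hat z^0$, and by (A.2),
$$a(3i)=(\lambda/2)^i\,\widehat{G^i(z^0)}\qquad(i\ge1).$$
All held values and all latch arguments have norm at most $1/2$. By (L2), these sequences satisfy (A.1), so they are the solution of layer 3.

The quantity $-a^{(2)}_{\mathrm{halt}}$ is zero until the machine halts. It then takes a value $\theta\in(0,1/2]$ and never increases again. Thus $H$ jumps once, from $0$ to $\theta$.

We claim that $|a'(t_1)|>1/8$ for some $t_1\ge1$. Suppose not. By induction, (L2) always applies to $b'$, and $|b'|\le1/16$. Then $|H-4b'|\le3/4$, so (L2) always applies to $a'$ as well. It follows that
$$a'(3i+3)=H(3i+3)-2a'(3i).$$
Before $H$ jumps, $a'=0$. From the jump on, each application of this recursion multiplies $a'-\theta/3$ by $-2$, starting from $-\theta/3$. So $a'$ is unbounded, a contradiction.

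Hence $S'(t)=1$ for all $t\ge t_1$. For $n\ge t_1$, apply (R2) to layer 7 with $t_0=n+1$. Its slacks sum to $2^k$ at time $t_0+2^k-1$, as long as this time is at most $T=t_0+n$. The largest such $k$ has $2^k>(n+1)/2$. Therefore $O(T)\ge n/2$. ∎

### Proof of Corollary 1

Here $V^\circ=1/4$. Apply Theorem 1 with $\varepsilon=cd/4$.

An estimate of $\mathrm{OPT}$ within $cd/3$ separates the two cases of the theorem, and so decides halting. An estimate of $\mathrm{OPT}-1/4$ within a given factor does the same once $\varepsilon$ is taken small enough. An estimate of $\mathrm{OPT}$ within a given factor does so when $\varepsilon=1$ and $d$ is large enough.

For (b) and (c), keep $\varepsilon=cd/4$. Consider the statement that some equilibrium earns more than $1/4+\varepsilon$, either under a given rational sequence or under some sequence of a given maximum length. With uniform valuations, this is a first-order sentence over the ordered field of real numbers. Such sentences are decidable (Tarski, 1951).

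Apply this test to the sequence in (b) or to the bound in (c). The sentence is true exactly when $\mathcal M$ halts on $w$, which is a contradiction. ∎

### Proof of Theorem 2

The static price gives $V_2\ge1/4$.

Under a sequence $(0,p)$, every buyer purchases. Let $x_h$ be the fraction of block $h$ that buys in the free round. In every equilibrium,
$$x_h>0\ \Longrightarrow\ (Wx)_h\le p,\qquad\text{and the revenue is }p\,\alpha^\top(\mathbf 1-x). \tag{A.3}$$

View $\Omega$ as a total flow of influence, with density $E_{hk}$ from buyers in block $k$ to buyers in block $h$. Suppose the buyers are divided into $r$ ordered ranks. Let $U$ be the total flow that buyers receive from buyers of the same or lower rank.

If the network is symmetric, then $\Omega\le2U$.

If it is balanced, consider the $r-1$ cuts between consecutive ranks. Across each cut the downward flow equals the upward flow, which is at most $U$. All strictly downward flow crosses at least one cut. Hence $\Omega\le rU$.

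We apply these bounds to two rankings.

**Ranking by waiting.** For $0\le j<J$, let $x^j$ come from a worst equilibrium of $(0,2^j)$. Set $x^J=\mathbf 1$. Label the buyers of each block uniformly by $\xi\in[0,1)$. Call $(h,\xi)$ *early at* $j$ if $\xi<x_h^j$. Her rank is the least $j$ such that she is early at each of $j,\dots,J$.

All buyers of rank at most $j$ are early at $j$. So a buyer of rank $j$ in block $h$ receives at most $(Wx^j)_h$ from them. This is at most $2^j$, by (A.3) when $j<J$ and by the degree bound when $j=J$.

A buyer of rank $j\ge1$ is not early at $j-1$. By (A.3), such buyers have mass at most $V_2/2^{j-1}$. Therefore
$$U\le1+2JV_2\le(2J+4)V_2 .$$
For symmetric networks, $1+\Omega\le4V_2+2U\le4(J+3)V_2$. For balanced networks, $1+\Omega\le4V_2+(J+1)U\le2(J+2)^2V_2$.

**Ranking by size.** Give each block its own rank, with larger blocks ranked lower. Suppose $\alpha_k\ge\alpha_h$ and $W_{hk}>0$, and use the sequence $(0,W_{hk}/2)$.

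By (A.3), either $x_h=0$ or $x_k\le1/2$. In both cases a mass of at least $\alpha_h/2$ pays the second price. Hence the flow $\alpha_hW_{hk}$ from $k$ to $h$ is at most $4V_2$.

Summing over the $m(m+1)/2$ pairs that contribute to $U$ gives $U\le2m(m+1)V_2$. For balanced networks, $1+\Omega\le4V_2+mU\le8m^3V_2$. ∎

### Proof of Proposition 4

**Part (a).** In equilibrium, a purchaser in block $h$ and round $t$ pays $(Wx(t))_h-u_h^*$. With uniform valuations, $-u_h^*q_h\le q_h(1-q_h)$. So the revenue is at most
$$\Xi(y)=\sum_h\alpha_hq_h(1-q_h)+\sum_ty(t)^\top AWx(t).$$
Conversely, any schedule $y$ is an equilibrium with revenue $\Xi(y)$ under the prices $p_{h,t}=1-q_h+(Wx(t))_h$. Thus $\mathrm{OPT}_{\mathrm{disc}}=\sup_y\Xi(y)$.

Given $y$, join the points $x(T),\dots,x(0),(q_h)_h$ by a polygonal path. The path is coordinatewise non-decreasing, so the second term of $\Xi(y)$ is at most the integral $\int(\mathrm dx)^\top AWx$ along it.

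Cut the path into $n$ pieces, each of $\ell_1$-length at most $m/n$, and make each piece one round. Within a piece, every coordinate of $Wx$ changes by at most $dm/n$. Total sales are at most one, so the new schedule has $\Xi\ge\Xi(y)-dm/n$.

For fixed $n$, the function $\Xi$ is a polynomial on a product of simplices. Its maximum is attained and is at least $\mathrm{OPT}_{\mathrm{disc}}-dm/n$. For rational data, a grid search computes this maximum to any accuracy.

**Part (b).** Take blocks $h=1,\dots,J$, with $\alpha_h=2^{-h}$ for $h<J$ and $\alpha_J=2^{1-J}$. Let $E_{hk}=2^{h+k}/(J+1)$. Since $\sum_k\alpha_k2^k=J+1$, block $h$ has in-degree $2^h$ and $\Omega=J+1$. Selling to half of each block in each of two rounds gives $\Xi=(J+1)/4$.

Now take an equilibrium under public prices with positive sales, and delete the rounds without sales. The first remaining price is at most $1$. Payoffs are $u_h(t)=2^hz_t-p_t$, where
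$$z_t=\frac1{J+1}\sum_k\alpha_k2^kx_k(t)\in[0,1]$$
is strictly increasing over time.

For $t<T$, let $h(t)$ be the lowest block that buys in round $t$. Optimality gives
$$p_t-p_{t+1}\le2^{h(t)}(z_t-z_{t+1}).$$
Suppose block $k$ buys in a later round $r$. Adding the two optimality inequalities gives $(2^k-2^{h(t)})(z_r-z_t)\ge0$, so $k\ge h(t)$. The mass $\mu_t$ that buys in round $t$ or later is therefore at most $\sum_{k\ge h(t)}\alpha_k=2^{1-h(t)}$.

Writing $\mu_T$ for total sales and summing by parts, the revenue is
$$p_T\mu_T+\sum_{t<T}(p_t-p_{t+1})\mu_t\le1+2\sum_{t<T}(z_t-z_{t+1})\le3 . \qquad∎$$
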